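\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title[Vanishing relative error for the extremal eigenvalue]{Importance Sampling with Vanishing Relative Error for the Extremal Eigenvalue of the $\beta$-Jacobi Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct an unbiased importance sampling estimator for the upper tail of the largest eigenvalue of the $\beta$-Jacobi ensemble of size $n\ge2$. After one convex minimization, a sample costs $O(n)$ operations. For fixed $\beta>0$, the relative variance tends to zero along every sequence of parameters and thresholds for which the tail probability tends to zero. For varying $\beta$, it is at most $C(1+\beta^{-1})/\Lambda$ whenever $\Lambda\ge C(1+\beta^{-1}\log(2+\beta^{-1}))$, where $C$ is absolute and $\Lambda$ is an explicit measure of the distance from the threshold to the spectral edge. This gives vanishing relative error in all three ultra-high dimensional regimes of Ma and Wang, and also in the proportional regime with $\beta n\gg\log n$.
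\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60F10, 65C05

\section{Introduction}

Roy's test in MANOVA, tests for canonical correlations and comparisons of two covariance matrices all reject when the largest eigenvalue of a Jacobi matrix is large; see Johnstone \cite{Joh}. Their $p$-values are upper tail probabilities of the $\beta$-Jacobi ensemble with $\beta=1$, or with $\beta=2$ for complex data. For general $\beta>0$ the ensemble is a log-gas on $[0,1]$, and the tridiagonal model of Killip and Nenciu \cite{KN} makes it easy to simulate. Direct simulation, however, needs a number of samples inversely proportional to the probability being estimated.

Jiang, Leder and Xu \cite{JLX} introduced importance sampling for this kind of problem in the $\beta$-Laguerre ensemble. They draw the lower $n-1$ eigenvalues from a smaller ensemble and add the top one with an exponential overshoot. They prove strong efficiency when the number of degrees of freedom is at least of order $n^{5/3}$, and leave it open in the proportional regime. Ma and Wang carried the construction over to the $\beta$-Jacobi ensemble. In \cite{MWa} they obtain logarithmic efficiency in a range that includes the proportional regime. In \cite{MW} they obtain strong efficiency and vanishing relative error under conditions that make $p_2$ at least of order $\beta np_1^2$. To our knowledge these are the best results for this ensemble.

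In these estimators the lower eigenvalues do not feel the repulsion of the top one. We account for the repulsion by changing the parameters of the beta variables in the tridiagonal model. The resulting estimator has vanishing relative error under much weaker conditions, and for fixed $\beta$ it needs no condition except that the event be rare.

The removal of the top eigenvalue is taken from \cite{JLX,MW}. Choosing a tilt by a convex program, so that the likelihood ratio is bounded, is in the spirit of Botev's minimax tilting \cite{Bot}. The convexity we use is of Kingman's type \cite{Kin}; see \cite{BKM} for log-concavity in $\beta$-ensembles. We study the tridiagonal model through a Riccati recursion, as in \cite{RRV}, and rely on its contraction outside the spectrum, as Lambert and Paquette \cite{LP} do for the Gaussian ensemble. That convexity controls lower deviations is familiar from \cite{PV}.

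Let $n\ge2$, let $p_1,p_2\ge n$ be real, and put $p=p_1+p_2$ and $\beta'=\beta/2$. The ensemble $\mathcal J_n(p_1,p_2)$ has density
\begin{equation}\label{dens}
C_n^{p_1,p_2}\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^n x_i^{\beta'(p_1-n+1)-1}(1-x_i)^{\beta'(p_2-n+1)-1}
\end{equation}
on $[0,1]^n$, where
\[
C_n^{p_1,p_2}=\prod_{j=1}^n\frac{\Gamma(1+\beta')\Gamma(\beta'(p-n+j))}{\Gamma(1+\beta'j)\Gamma(\beta'(p_1-n+j))\Gamma(\beta'(p_2-n+j))}.
\]
Its order statistics are $\lambda_{(1)}<\dots<\lambda_{(n)}$. We estimate $P_t=\mathbb P(\lambda_{(n)}>t)$ for $0<t<1$, and write $\tau=1-t$.

\section{Tail Probability Estimation}

\subsection{Basic importance sampling}
Let $Q^*$ be the conditional law of a model given an event of probability $P$, and let $Q$ be a sampling law that dominates $Q^*$. Then $F=P\,dQ^*/dQ$ is unbiased for $P$ under $Q$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{tv}
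\sup_A|Q(A)-Q^*(A)|\le\big(\Var(F)/P^2\big)^{1/2}.
\end{equation}
Along a sequence of events, $F$ has \emph{vanishing relative error} if $\Var(F)/P^2\to0$. It is \emph{strongly efficient} if this ratio is bounded, and \emph{logarithmically efficient} if $\log\E F^2\sim2\log P$; see \cite{AG}.

Theorem 1 of \cite{MW} concerns $t=p_1x/p$ with $x>1$ fixed. It assumes $\frac{\log n}{n}\vee\frac n{p_1}\ll\beta$ together with one of
\begin{align*}
&{\bf H}_0:\quad \beta np_1^2\ll p_2,\quad(\beta n)^5\ll(\beta p_1)^3;\\
&{\bf H}_1:\quad \beta np_1^2=O(p_2),\quad(\beta n)^5=O((\beta p_1)^3);\\
&{\bf H}_2:\quad np_1\ll p_2,\quad n\ll p_1.
\end{align*}
We regard the common assumption as part of each ${\bf H}_i$. The estimator $F_n$ of \cite{MW} has vanishing relative error under ${\bf H}_0$, is strongly efficient under ${\bf H}_1$, and is logarithmically efficient under ${\bf H}_2$.

\subsection{Importance sampling estimator for $\lambda_{(n)}$}
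Set
\[
\ell=2n-3,\quad b=p_2-n+2,\quad a_{2j}=j,\quad a_{2j+1}=p_1-n+1+j,\quad b_k=a_{k+1}+b .
\]
For $(\sigma,\xi)\in\mathbb R\times\mathbb R^\ell$ write $\varepsilon=e^{-\sigma}$, $y=1/(1+\varepsilon)$, $W_k=e^{\xi_k}$ and $\pi_k=W_k/(1+W_k)$. The variable $y$ will be the top eigenvalue, and $\sigma_0=\log(t/\tau)$ corresponds to $y=t$.

Put $\zeta_k=\pi_k(1-\pi_{k+1})$, with $\pi_{\ell+1}=0$. Let $J(\xi)=BB^\top$, where $B$ is the lower bidiagonal matrix of order $n-1$ whose entries $B_{11},B_{21},B_{22},\dots$ are $\sqrt{\zeta_\ell},\dots,\sqrt{\zeta_1}$. Denote by $\mathbb P_0$ the law under which the $\pi_k\sim{\rm Beta}(\beta'a_k,\beta'b_k)$ are independent. By \cite{KN}, the eigenvalues $\mu_i$ of $J(\xi)$ under $\mathbb P_0$ form the ensemble $\mathcal J_{n-1}(p_1-1,p_2+1)$. Moreover, the spectral weights of $J(\xi)$ at the first coordinate vector are Dirichlet$(\beta',\dots,\beta')$ and independent of the $\mu_i$.

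Define
\begin{equation}\label{U}
U_0=0,\qquad U_k=W_k\frac{\varepsilon+U_{k-1}}{1-U_{k-1}},\qquad H(\sigma,\xi)=-\sum_{k=1}^\ell\log(1-U_k),
\end{equation}
with $H=\infty$ if some $U_k\ge1$. The function $H$ is convex by Lemma \ref{det} below. Let $\xi^*$ be the unique minimizer of
\begin{equation}\label{prog}
\sum_{k=1}^\ell\big[(a_k+b_k)\log(1+e^{\xi_k})-a_k\xi_k\big]+2H(\sigma_0,\xi),
\end{equation}
and put $h_k=\partial_{\xi_k}H(\sigma_0,\xi^*)$ and $h_0=-\partial_\sigma H(\sigma_0,\xi^*)$. These numbers are nonnegative and do not depend on $\beta$. The first-order condition for \eqref{prog} reads
\begin{equation}\label{foc}
W_k^*=\tilde a_k/\tilde b_k,\qquad\text{where }\ \tilde a_k=a_k-2h_k>0,\quad\tilde b_k=b_k+2h_k .
\end{equation}

Under our sampling law $Q$, the variables $y,\pi_1,\dots,\pi_\ell$ are independent, $\pi_k\sim{\rm Beta}(\beta'\tilde a_k,\beta'\tilde b_k)$, and $y$ has density proportional to
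\[
\phi(y)=y^{\beta'(p_1+n-1+2h_0)-1}(1-y)^{\beta'(p_2-n+1-2h_0)-1},\qquad t<y<1 .
\]
This law is well defined when $2h_0<p_2-n+1$. With ${\rm B}$ the beta function, the estimator is
\begin{equation}\label{F}
\begin{gathered}
F=Z\exp\Big\{-\beta H(\sigma,\xi)-\beta h_0\sigma+\beta\sum_{k=1}^\ell h_k\xi_k\Big\},\\
Z=\frac{nC_n^{p_1,p_2}}{C_{n-1}^{p_1-1,p_2+1}}\int_t^1\phi(y)\,dy\ \prod_{k=1}^\ell\frac{{\rm B}(\beta'\tilde a_k,\beta'\tilde b_k)}{{\rm B}(\beta'a_k,\beta'b_k)} .
\end{gathered}
\end{equation}
Thus $F=F(\sigma_0,\xi^*)e^{-D}$, where $D$ is the nonnegative convex function
\[
D=\beta\Big[H(\sigma,\xi)-H(\sigma_0,\xi^*)+h_0(\sigma-\sigma_0)-\sum_{k=1}^\ell h_k(\xi_k-\xi_k^*)\Big].
\]

The spectral edges are
\[
t_\pm=p^{-2}\Big(\sqrt{(p_1-1)(p-n+1)}\pm\sqrt{(n-1)(p_2+1)}\Big)^2 .
\]
For $t>t_+$ put
\begin{equation}\label{K}
d=p\sqrt{(t-t_+)(t-t_-)},\qquad K=\frac{d^3}{p\,t\,\tau\,(pt-p_1+n-1)},\qquad\Lambda=K\wedge d,
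\end{equation}
and put $K=\Lambda=0$ for $t\le t_+$. Our first theorem is a bound for finite parameters.

\begin{thm}\label{main}
There is an absolute constant $C_0$ with the following property. Let $\beta>0$, $n\ge2$, $p_1,p_2\ge n$ and $t\in(0,1)$ satisfy
\begin{equation}\label{hyp}
\Lambda\ge C_0\big(1+\beta^{-1}\log(2+\beta^{-1})\big),
\end{equation}
and put $\Delta=(1+\beta^{-1})/\Lambda$. Then $Q$ is well defined and the following assertions hold.
\begin{enumerate}
\item $\E^QF=P_t$ and $\Var^Q(F)\le C_0\Delta P_t^2$.
\item The law of $(\mu_{(1)},\dots,\mu_{(n-1)},y)$ under $Q$ is within $(C_0\Delta)^{1/2}$, in total variation, of the law of $(\lambda_{(1)},\dots,\lambda_{(n)})$ given $\lambda_{(n)}>t$.
\item If a sample from $Q$ is accepted with probability $e^{-D}$, the accepted vector has exactly this conditional law. The acceptance rate is at least $\frac12\exp(-C_0\sqrt{n\Delta})$.
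\end{enumerate}
\end{thm}

For fixed $\beta$, no assumption on the parameters is needed.

\begin{thm}\label{fixed}
Fix $\beta>0$, and let $n\ge2$, $p_1,p_2\ge n$ and $t\in(0,1)$ vary arbitrarily.
\begin{enumerate}
\item Along every sequence with $P_t\to0$, the law $Q$ is eventually well defined and $\Var^Q(F)/P_t^2\to0$. The total variation distance in Theorem \ref{main}(2) also tends to $0$.
\item There is a constant $K_\beta$ such that the estimator which uses $F$ when $K\ge K_\beta$, and the crude indicator $\mathbf 1_{\{\lambda_{(n)}>t\}}$ otherwise, has relative variance bounded uniformly in $(n,p_1,p_2,t)$.
\end{enumerate}
\end{thm}

Theorem \ref{main} applies to the regimes of \cite{MW,MWa} as follows. Here $\beta$ may vary.

\begin{cor}\label{regimes}
\begin{enumerate}
\item Let $t=p_1x/p<1$ with $x>1$ fixed. If $n\ll p_1$ and $\beta p_1\gg\log(2+\beta^{-1})$, then
\[
\Var^Q(F)/P_t^2=O\big((1+\beta^{-1})/p_1\big)\to0 .
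\]
In particular this holds under each of ${\bf H}_0$, ${\bf H}_1$ and ${\bf H}_2$.
\item Let $p_1=O(p_2)$ and $t=t_++\delta\sqrt{np_1}/p<1$, with $0<\delta=O(1)$. If $n\delta^{3/2}\gg1+\beta^{-1}\log(2+\beta^{-1})$, then
\[
\Var^Q(F)/P_t^2=O\big((1+\beta^{-1})/(n\delta^{3/2})\big)\to0 .
\]
\end{enumerate}
\end{cor}

\begin{rmk}
Part (1) imposes no growth condition on $p_2$. Part (2), with $\delta$ of order one and $\beta n\gg\log n$, contains the setting of \cite[Theorem 3]{MWa}, which gives logarithmic efficiency. For fixed $\beta$ it reaches all $\delta\gg n^{-2/3}$, that is, down to the Tracy--Widom scale. When $\beta$ varies and \eqref{hyp} fails, we make no claim.
\end{rmk}

The conclusion under ${\bf H}_2$ cannot be obtained without changing the estimator.

\begin{prop}\label{fail}
Let $t=p_1x/p$ with $x>1$ fixed. Assume ${\bf H}_2$ and $\beta n\gg p_1$, for example $p_1=\beta=n^2$ and $p_2=n^4$. Then the estimator $F_n$ of \cite{MW} satisfies $\E F_n^2/P_t^2\to\infty$.
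\end{prop}

\begin{rmk}[Smallest eigenvalue]
The map $\lambda\mapsto1-\lambda$ exchanges $p_1$ and $p_2$. Theorems \ref{main} and \ref{fixed} therefore also apply to the lower tail of $\lambda_{(1)}$.
\end{rmk}

Section \ref{Salg} summarizes the algorithm. Section \ref{Slem} states the lemmas, Section \ref{Sproof} derives the results above from them, and Section \ref{Slemproof} proves the lemmas.

\section{Sampling algorithm}\label{Salg}

\begin{enumerate}
\item Minimize \eqref{prog}, and compute $h_0,\dots,h_\ell$ and $Z$. This is done once for given $(n,p_1,p_2,t)$. The objective and its gradient cost $O(n)$ operations, by \eqref{U} and \eqref{G}.
\item Draw $y,\pi_1,\dots,\pi_\ell$ from $Q$.
\item Run \eqref{U}. Return $0$ if some $U_k\ge1$, and return \eqref{F} otherwise.
\end{enumerate}
A replication uses $2n-2$ beta variables, one of them truncated, and $O(n)$ arithmetic operations. Eigenvalues are computed only if a conditional sample of the spectrum is wanted. Our theorems concern the exact minimizer of \eqref{prog}. We do not analyse the cost of finding it, and we report no numerical experiments.

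\section{Technical lemmas}\label{Slem}

Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. The first lemma expresses the interaction with the top eigenvalue through $H$.

\begin{lem}\label{det}
Put $f_i=\mu_i/(1-\mu_i)$.
\begin{itemize}
\item[(i)] $H=-\sum_i\log(1-\varepsilon f_i)$ if $\max_i\mu_i<y$, and $H=\infty$ otherwise.
\item[(ii)] $H$ is the sum of a power series in $(\varepsilon,W)$ with nonnegative coefficients. Hence it is convex and lower semicontinuous in $(\sigma,\xi)$. It is smooth on the open set where it is finite.
\item[(iii)] Under the probability measure
\[
d\tilde{\mathbb P}=\frac{nC_n^{p_1,p_2}}{C_{n-1}^{p_1-1,p_2+1}}\,y^{\beta'(p_1+n-1)-1}(1-y)^{\beta'(p_2-n+1)-1}e^{-\beta H}\,dy\,d\mathbb P_0,
\]
the vector $(\mu_{(1)},\dots,\mu_{(n-1)},y)$ has the law of $(\lambda_{(1)},\dots,\lambda_{(n)})$.
\end{itemize}
\end{lem}

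By (ii), the function \eqref{prog} is strictly convex, coercive and lower semicontinuous, which justifies the definition of $\xi^*$. The next lemma reduces the variance bound to a gradient bound on a typical set.

\begin{lem}\label{convex}
Let $Q$ be a product of one-dimensional log-concave laws with variances $s_k^2>0$. Let $D\ge0$ be convex, and differentiable on the open set $\{D<\infty\}$. If $A\subset\{D<\infty\}$ and
\[
\delta:=Q(A^c)+\sum_ks_k^2\,\E[(\partial_kD)^2;A]\le c,
\]
then $\E e^{-2D}\le(1+C\delta)(\E e^{-D})^2$.
\end{lem}

\begin{lem}\label{step}
Let $q$ be even, and let $\eta$ be centred with $\|\eta\|_j\le s\sqrt j$ for all even $j\le q$. Then $\E(x+\eta)^q\le(x^2+8eqs^2)^{q/2}$ for every real $x$.
\end{lem}

We next introduce the deterministic quantities that govern \eqref{U}. For $t\ge t_+$ and $0\le k\le\ell$ put
\begin{gather*}
S_k=tb-\tau(a_k+a_{k+1}),\qquad\Pi_k=\tau a_ka_{k+1},\qquad T_k=t\tau(a_k+b_k),\\
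d_k=(S_k^2-4\Pi_k)^{1/2},\qquad N_k^\pm=(S_k\pm d_k)/2,\qquad V_k^\pm=\tau a_k+N_k^\pm,\\
E_k=a_{k+1}+N_k^+,\qquad\rho_k=d_k/E_k,\qquad\Theta_k=ta_{k+1}b_k .
\end{gather*}
We drop the index from $S_k,\Pi_k,T_k$ when $k=\ell$. Thus
\[
S=pt-p_1-n+2>0,\qquad\Pi=\tau(p_1-1)(n-1),\qquad T=pt\tau,\qquad d_\ell=d .
\]
The sequences $S_k$ and $d_k$ decrease, while $\Pi_k$, $T_k$, $N_k^-$ and $k+S_k$ increase. Direct computation, using $a_{k+1}=a_{k-1}+1$, gives
\begin{gather}
tb_k=a_{k+1}+\tau a_k+S_k=E_k+V_k^-,\qquad T_k=\tau(S_k+a_k+a_{k+1}),\label{id1}\\
\Theta_k=(a_{k+1}+N_k^-)E_k=(1-\rho_k)E_k^2,\qquad V_k^-V_k^+=t\tau a_kb_k,\label{id2}\\
d_{k-1}^2-d_k^2=\tau(2S_k+\tau+4a_k)\le4T_k,\qquad d_{k-1}^2-d_{k+1}^2=4T_k.\label{id3}
\end{gather}
In particular $d_k\le E_k\le tb_k\le T_k/\tau$ and $\tau a_k\le T_k$. For $t>t_+$ put also
\begin{gather*}
r_k=\frac{d_k}{k+S_k},\qquad u_k=\frac{T_k}{d_k^2},\qquad K_k=\frac{r_k}{u_k},\qquad w_k=\frac{(d/d_k)^3}{\Lambda},\\
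\alpha_k=\frac{1-\rho_k}{(1-\rho_k/4)^2},\qquad\nu_k=\frac1\beta\Big(\frac1{a_k}+\frac1{b_k}\Big),\qquad m_k=(\beta K_k)^{-1/2}.
\end{gather*}
Finally, let $e_k=d_k$ for odd $k$ and $e_k=(1-r_k/4)d_k$ for even $k$. Note that $r_k\le1$, that $r_k$ and $K_k$ decrease, and that $K_\ell=K$. In the recursion below, $r_k$ is the rate of contraction, $\nu_k$ is the variance of the noise, and $m_k$ is the size of the resulting fluctuation.

\begin{lem}\label{coef}
There is an absolute $K_0$ such that, if $K\ge K_0$, the following hold for $1\le k\le\ell$.
\begin{itemize}
\item[(i)] $1/K_k\le w_k$, $1/d_k\le5w_k$ and $\Lambda S\le5d^2$.
\item[(ii)] $1/E_{k-1}$ and $1/E_k$ are at most $2r_k/d_k$, and $d_{k-1}\le(1+2r_k/K)d_k$.
\item[(iii)] $\sum_ku_k(d/d_k)^{1/2}\le C$. Hence $\sum_ku_kw_k\le C/\Lambda$.
\item[(iv)] $1-\rho_k\le\alpha_k\le1$. For $k\ge2$ we have $r_{k-1}\le4r_k$ and $\alpha_{k-1}e_{k-1}\le(1-r_k/8)e_k$.
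\item[(v)] $\beta\nu_k(V_k^-)^2\le u_kd_k^2$, $\ \beta\nu_kV_k^-\le u_kd_k$, and $\beta\nu_k\alpha_{k-1}\le Cr_kw_k$.
\end{itemize}
\end{lem}

Put $Y_k=W_kb_k/a_k$, $V_k=tb_kU_k$, $R_k=tb_k-V_k$ and $\omega=t/y$. Then \eqref{U} becomes
\begin{equation}\label{V}
V_0=0,\qquad V_k=Y_kg_k,\qquad g_k=\frac{\omega\Theta_{k-1}}{R_{k-1}}-ta_k,
\end{equation}
and $H=-\sum_k\log R_k+{\rm const}$. Let $G_k$ be the derivative of $H$ with respect to $V_k$, the later $V_j$ being updated by \eqref{V}. The chain rule gives
\begin{equation}\label{G}
G_\ell=\frac1{R_\ell},\qquad G_k=\frac1{R_k}+\frac{\omega\Theta_k}{R_k^2}Y_{k+1}G_{k+1}.
\end{equation}
Since $d\omega/d\sigma=-\omega(1-y)$, it also gives
\begin{equation}\label{grad}
\partial_{\xi_k}H=V_kG_k,\qquad-\partial_\sigma H=V_1G_1+(1-y)\sum_{k=1}^{\ell-1}(R_kG_k-1).
\end{equation}
A star marks the value of a quantity at $(\sigma_0,\xi^*)$.

\begin{lem}\label{tilt}
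Let $K\ge K_0$, with $K_0$ large enough. Then
\begin{gather*}
V_k^*\le g_k^*\le V_k^-,\qquad R_k^*\ge E_k,\qquad G_k^*\le C/d_k,\\
\tilde a_k\ge a_k/2,\qquad\beta\nu_kh_k^2\le Cu_k,\qquad h_0\le N_\ell^- .
\end{gather*}
If also $d>1$, then $Q$ is well defined, the density of $\sigma$ decreases on $[\sigma_0,\infty)$, and $\sigma-\sigma_0$ is stochastically smaller than an exponential variable of rate $\beta'(d-1)$.
\end{lem}

The last assertion is what controls the overshoot. To control the other coordinates, we \emph{truncate} \eqref{V} and \eqref{G} by replacing every $R_k$ in them with $\hat R_k=R_k\vee(E_k-d_k/4)$. We keep the letters $V_k,g_k,G_k$ for the truncated variables, and set
\[
X_k=(V_k-V_k^*)/e_k,\qquad z_0=\sqrt{\Lambda/\beta}\,/\,d .
\]
On the event $\{\max_k|X_k|\le1/4\}$ the truncation has no effect, and $H<\infty$. In the next two lemmas we assume \eqref{hyp} with $C_0$ large. We fix $\sigma\in[\sigma_0,\sigma_0+z_0]$ and take expectations over $\xi$ under $Q$.

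\begin{lem}\label{forward}
We have $\|X_k\|_4\le Cm_k$, $\ Q(\max_k|X_k|>1/4)\le C/(\beta\Lambda)$, and
\begin{equation}\label{fine}
\E(V_k-V_k^*)^2\le C(1+\nu_k)\alpha_{k-1}^2d_k^2m_k^2+C\nu_k(V_k^-)^2 .
\end{equation}
\end{lem}

\begin{lem}\label{backward}
There are variables $\bar G_k\ge G_k\ge0$, with $\bar G_k$ depending only on $Y_{k+1},\dots,Y_\ell$, such that
\[
\|\bar G_k\|_2\le C/d_k,\qquad\|G_k-G_k^*\|_2\le C\sqrt{w_k/\beta}\,/\,d_k .
\]
\end{lem}

The last two lemmas are needed only for Theorem \ref{fixed}.

\begin{lem}\label{trace}
For fixed $\beta$, the variables $(np)^{-1}\sum_if_i$ are tight under $\mathbb P_0$, uniformly in $n,p_1,p_2$.
\end{lem}

\begin{lem}\label{lower}
For fixed $\beta$ and $M$, the infimum of $P_t$ over all $(n,p_1,p_2,t)$ with $K\le M$ is positive.
\end{lem}

\section{Proof of the main results}\label{Sproof}

Let $Q^*=\tilde{\mathbb P}(\,\cdot\mid y>t)$. Whenever $Q$ is well defined, Lemma \ref{det}(iii) and \eqref{F} give $F=P_t\,dQ^*/dQ$. So $F$ is unbiased, and \eqref{tv} turns variance bounds into total variation bounds.

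In the coordinates $(\sigma,\xi)$, the law $Q$ is a product of log-concave laws. Let $\psi$ be the digamma function. Since $\psi'(x)\le1/x+1/x^2$ and $a_k,b_k\ge1$, Lemma \ref{tilt} gives
\begin{equation}\label{varxi}
\Var\xi_k=\psi'(\beta'\tilde a_k)+\psi'(\beta'\tilde b_k)\le C(1+\beta^{-1})\nu_k\qquad\text{if }K\ge K_0 .
\end{equation}

\subsection{Proof of Theorem \ref{main}}
By Lemma \ref{tilt}, $Q$ is well defined and $\Var\sigma\le C(\beta d)^{-2}$. We apply Lemma \ref{convex} with
\[
A=\{\sigma\le\sigma_0+z_0,\ \max_k|X_k|\le1/4\}.
\]
Lemmas \ref{tilt} and \ref{forward} give
\begin{equation}\label{bad}
Q(A^c)\le e^{-\sqrt{\beta\Lambda}/4}+C/(\beta\Lambda)\le C/(\beta\Lambda).
\end{equation}
It remains to bound the gradient of $D$ on $A$. We condition on $\sigma\le\sigma_0+z_0$ and use the truncated variables.

\smallskip\noindent{\bf The coordinates $\xi_k$.} By \eqref{grad}, on $A$,
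\begin{equation}\label{dxi}
\beta^{-1}|\partial_{\xi_k}D|=|V_kG_k-V_k^*G_k^*|\le|V_k-V_k^*|\bar G_k+V_k^*|G_k-G_k^*| .
\end{equation}
The variables $V_k$ and $\bar G_k$ are independent. Hence \eqref{fine} and Lemma \ref{backward} give
\[
\nu_k\E[(\partial_{\xi_k}D)^2;A]\le C\beta^2\nu_k(1+\nu_k)\alpha_{k-1}^2m_k^2+C\frac{(\beta\nu_kV_k^-)^2}{d_k^2}+C\frac{\beta\nu_k(V_k^-)^2w_k}{d_k^2}.
\]
By Lemma \ref{coef}(v) and \eqref{hyp}, we have $\nu_k\alpha_{k-1}\le Cr_kw_k/\beta\le C$. The first term is therefore at most $Cr_kw_k/K_k=Cu_kw_k$. The other two are at most $Cu_k^2$ and $Cu_kw_k$, and $u_k\le1/K_k\le w_k$. Summing with \eqref{varxi} and Lemma \ref{coef}(iii), we get
\begin{equation}\label{sumxi}
\sum_k\Var\xi_k\ \E[(\partial_{\xi_k}D)^2;A]\le C\Delta .
\end{equation}

\smallskip\noindent{\bf The coordinate $\sigma$.} We have $0\le y-t\le1-\omega\le\tau z_0$. Also $0\le\tau\sum_k(R_k^*G_k^*-1)\le h_0\le S$. So \eqref{grad} gives, on $A$,
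\[
\beta^{-1}|\partial_\sigma D|\le|V_1G_1-V_1^*G_1^*|+\tau\sum_{k=1}^{\ell-1}\big(|V_k-V_k^*|\bar G_k+tb_k|G_k-G_k^*|\big)+z_0S .
\]
Recall that $\tau$, $\tau tb_k/d_k$ are at most $T_k/d_k=u_kd_k$, that $V_1^*\le\tau a_1\le T_1$, and that $m_k\le\sqrt{w_k/\beta}$. By \eqref{dxi} and Lemmas \ref{forward} and \ref{backward}, the right side has $L^2$ norm at most
\[
Cm_1+C\sum_{k=1}^\ell u_kd_k\sqrt{w_k/\beta}+z_0S\le\frac{C}{\sqrt{\beta\Lambda}}\Big(1+d\sum_{k=1}^\ell u_k(d/d_k)^{1/2}+\frac{\Lambda S}d\Big)\le\frac{Cd}{\sqrt{\beta\Lambda}} .
\]
The last step uses Lemma \ref{coef}(i) and (iii). Therefore
\begin{equation}\label{sumsig}
\Var\sigma\ \E[(\partial_\sigma D)^2;A]\le C/(\beta\Lambda).
\end{equation}

\smallskip\noindent{\bf Conclusion.} By \eqref{bad}, \eqref{sumxi} and \eqref{sumsig}, Lemma \ref{convex} applies with $\delta\le C\Delta$, and \eqref{hyp} makes this small. This proves (1), and hence (2).

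For (3), $dQ^*/dQ$ is proportional to $e^{-D}\le1$, so an accepted sample has law $Q^*$. Write $\theta=(\sigma,\xi)$ and $\theta^*=(\sigma_0,\xi^*)$. By \eqref{foc} and Lemma \ref{tilt}, each $\theta_k^*$ is the mode of $\theta_k$. The mean and mode of a unimodal law differ by at most $\sqrt3$ standard deviations \cite{JR}, so $\E(\theta_k-\theta_k^*)^2\le4\Var\theta_k$. Convexity and $D(\theta^*)=0$ give $D(\theta)\le\nabla D(\theta)\cdot(\theta-\theta^*)$ on $A$. By \eqref{sumxi}, \eqref{sumsig} and Cauchy--Schwarz, $\E[D;A]\le C\sqrt{n\Delta}$. Since $Q(A)\ge1/2$, Jensen's inequality on $A$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{fixed}}
We show that
\begin{equation}\label{claim}
K\to\infty\quad\Longrightarrow\quad Q\text{ is eventually well defined and }\Var^Q(F)/P_t^2\to0 .
\end{equation}
This suffices. Indeed, $P_t\to0$ implies $K\to\infty$ by Lemma \ref{lower}, which gives (1). For (2), use \eqref{claim} to choose $K_\beta$ so that the relative variance of $F$ is at most $1$ when $K\ge K_\beta$. For $K<K_\beta$, the crude indicator has relative variance at most $1/P_t$, which is bounded by Lemma \ref{lower}.

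To prove \eqref{claim} we may pass to subsequences. If $d\to\infty$, Theorem \ref{main} applies. Suppose that $d$ is bounded, so that $T(\ell+S)=d^3/K\to0$. Since $pt\ge2$, we get $\tau\to0$, and then $\tau np\to0$. Hence $\Pi\to0$, and $S=b-\tau p$ gives $d=b+o(1)\ge3/2$. By Lemma \ref{tilt}, $Q$ is well defined,
\[
h_0\le\sqrt\Pi\to0,\qquad\text{and}\qquad\sum_k\beta\nu_kh_k^2\le C\ell T/d^2\to0 .
\]

The estimator $F$ is a constant multiple of $e^{-\beta H}e^{\mathcal L}$, where
\[
\mathcal L=\beta\sum_kh_k(\xi_k-\E\xi_k)-\beta h_0(\sigma-\sigma_0).
\]
By \eqref{varxi} and Lemma \ref{tilt}, $\E\mathcal L^2\to0$. The variable $\mathcal L$ is log-concave, so $Q(|\mathcal L|>s\|\mathcal L\|_2)\le e^{1-s}$ for $s>1$ \cite{LV}. Thus $e^{\mathcal L}\to1$ in $L^2$.

By Lemma \ref{det}, $\sum_if_i=\partial_\varepsilon H|_{\varepsilon=0}$ increases in each $W_k$. The $W_k$ are stochastically smaller under $Q$ than under $\mathbb P_0$. Since $\varepsilon\le\tau/t$ and $\tau np\to0$, Lemma \ref{trace} shows that $\varepsilon\sum_if_i\to0$ in $Q$-probability. So $H\to0$ in probability. As $0\le e^{-\beta H}\le1$, we conclude that $e^{-\beta H}e^{\mathcal L}\to1$ in $L^2$, which is \eqref{claim}.\qed

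\subsection{Proof of Corollary \ref{regimes}}
In (1) we have $S\sim p_1(x-1)$ and $\Pi\le np_1=o(S^2)$. Hence $t>t_+$, $d\sim S\sim\ell+S$ and $T\le p_1x$. So $\Lambda\ge c_xp_1$, and Theorem \ref{main} applies. Each ${\bf H}_i$ implies $n\ll p_1$ and $\beta n\gg\log n$, and therefore $\beta p_1\gg\log(2+\beta^{-1})$.

In (2), $p_1=O(p_2)$ gives $p(t_+-t_-)\gtrsim\sqrt{np_1}$, so $d^2\gtrsim\delta np_1$. Since $S=2\sqrt\Pi$ at $t=t_+$, we have $\ell+S\lesssim\sqrt{np_1}$ and $T\le pt\lesssim p_1$. Thus $\Lambda\gtrsim n\delta^{3/2}$, and Theorem \ref{main} applies again.\qed

\subsection{Proof of Proposition \ref{fail}}
The sampler of \cite{MW} draws the lower eigenvalues from $\mathcal J_{n-1}(p_1-1,p_2-1)$. This is the spectrum of $J(\xi)$ under the law $\mathbb P_1$ with independent $\pi_k\sim{\rm Beta}(\beta'a_k,\beta'(b_k-2))$. The density $d\mathbb P_0/d\mathbb P_1$ is proportional to $\prod_k(1-\pi_k)^\beta=\det(I-J)^\beta$, a function of the spectrum. So $F_n/P_t$ is also the density of $Q^*$ with respect to that sampler in the coordinates $(y,\xi)$. By Cauchy--Schwarz,
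\[
\E F_n^2/P_t^2\ge Q^*(A)^2/\mathbb P_1(A)
\]
for every event $A$ that depends only on $\xi$.

For odd $k$, \eqref{G} and Lemma \ref{tilt} give $h_k\ge U_k^*\ge(\tau/t)\tilde a_k/\tilde b_k\ge c_x$. Since $\psi'(s)\ge1/s$, the mean of $\xi_k$ under $\mathbb P_1$ exceeds its mean under $Q$ by at least $2h_k/a_k\gtrsim1/p_1$. Both variances are $O(1/(\beta p_1))$. The two means of $\sum_{k\text{ odd}}\xi_k$ are therefore at least of order $\sqrt{\beta n/p_1}$ standard deviations apart. Chebyshev's inequality gives events $A$ with $\mathbb P_1(A)\to0$ and $Q(A)\to1$. Then $Q^*(A)\to1$ by Corollary \ref{regimes} and \eqref{tv}.\qed

\section{Proof of technical lemmas}\label{Slemproof}

\begin{proof}[Proof of Lemma \ref{det}]
Let $U_k'$ be defined by \eqref{U} with $W$ read in reverse order, and let $\pi_k'$ be the reversed sequence of the $\pi_k$. Consider the symmetric tridiagonal matrix with unit diagonal and off-diagonal entries $\sqrt{\zeta_\ell/y},\dots,\sqrt{\zeta_1/y}$. Its eigenvalues are $1\pm\sqrt{\mu_i/y}$. By induction, its successive pivots are $1$ and $(1-\pi_k')(1-U_k')$, $1\le k\le\ell$. So $\max_i\mu_i<y$ if and only if all $U_k'<1$. Dividing the determinant by its value $\prod_k(1-\pi_k)$ at $y=1$ gives
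\[
\prod_k(1-U_k')=\prod_i(1-\varepsilon f_i).
\]

The partial products $\Phi_k=\prod_{j\le k}(1-U_j')$ satisfy
\[
\Phi_k-\Phi_{k-1}=W_{\ell+1-k}\big(\Phi_{k-1}-\Phi_{k-2}-\varepsilon\Phi_{k-2}\big),\qquad\Phi_0=\Phi_{-1}=1 .
\]
Hence
\[
\Phi_\ell=\sum_{I\subset\{1,\dots,\ell\}}(-\varepsilon)^{c(I)}\prod_{k\in I}W_k,
\]
where $c(I)$ is the number of maximal runs of consecutive integers in $I$. This polynomial is invariant under reversal of $W$, so reversal preserves the spectrum. (This fact is classical for canonical moments; see \cite{DS}.) Applying the first paragraph to the reversed sequence proves (i).

For (ii), expand $U_k=W_k(\varepsilon+U_{k-1})\sum_{j\ge0}U_{k-1}^j$ and $H=\sum_k\sum_{j\ge1}U_k^j/j$. Each monomial is the exponential of a linear function of $(\sigma,\xi)$. For (iii), insert $y-\mu_i=y(1-\mu_i)(1-\varepsilon f_i)$ in \eqref{dens} and use (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{convex}]
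Rescale so that all $s_k=1$. A log-concave law on the line with variance one has Poincar\'e constant at most $12$ \cite{Bob}. By tensorization, $\Var g\le12\,\E|\nabla g|^2$ under $Q$.

Let $A'=A\cap\{|\nabla D|\le1/7\}$, so that $Q(A'^c)\le49\delta$. Let $\tilde D$ be the supremum of $0$ and of the tangent planes of $D$ at the points of $A'$. Then $\tilde D$ is $\frac17$-Lipschitz and $0\le\tilde D\le D$. On $A'$ we have $\tilde D=D$, and $\nabla\tilde D=\nabla D$ almost everywhere. Hence $\E|\nabla\tilde D|^2\le2\delta$. For $g=e^{-\tilde D}$,
\[
\sqrt{\Var g}\le\sqrt{12}\,\big\|g\,|\nabla\tilde D|\big\|_2\le\tfrac{\sqrt{12}}7\sqrt{\Var g}+\sqrt{24\delta}\ \E g .
\]
So $\Var g\le96\delta(\E g)^2$. It follows that $\E e^{-2D}\le\E g^2\le(1+96\delta)(\E g)^2$, while
\[
\E e^{-D}\ge\E[g;A']\ge Q(A')\,\E g-\sqrt{Q(A'^c)\Var g}\ge(1-C\delta)\E g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
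Let $\eta'$ be an independent copy of $\eta$. By Jensen's inequality and symmetry,
\[
\E(x+\eta)^q\le\E(x+\eta-\eta')^q\le\sum_{i=0}^{q/2}\binom q{2i}x^{q-2i}(4s^2)^i(2i)^i .
\]
Now use $\binom q{2i}\le\binom{q/2}iq^i/(2i-1)!!$ and $(2i-1)!!\ge(i/e)^i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coef}]
(i) Since $T_k(k+S_k)$ increases, $K_k\ge K(d_k/d)^3$. By \eqref{id3}, $d_k^2\le d^2+4\ell T\le5d^3/\Lambda$ for $0\le k\le\ell$, which is the second bound. For $k=0$ we have $d_0=S_0\ge S\ge d$, which gives the third.

(ii) We have $a_k\ge k/2$ and $N_k^+\ge S_k/2$, so $E_{k-1}$ and $E_k$ are at least $(k+S_k)/2$. By \eqref{id3}, $d_{k-1}\le(1+2u_k)d_k$, and $u_k\le r_k/K$.

(iii) For $k<\ell$, \eqref{id3} and (ii) give
\[
T_kd_k^{-5/2}\le C\int_{d_{k+1}^2}^{d_{k-1}^2}s^{-5/4}\,ds .
\]
These intervals cover $[d^2,\infty)$ at most twice. The term $k=\ell$ equals $u_\ell\le1$.

(iv) The definition gives $1-\rho_k\le\alpha_k\le\min\{1-\rho_k/2,\,2(1-\rho_k)\}$. The bound on $r_{k-1}$ follows from (ii). For odd $j$ we have $E_j\le j+S_j$, so $\alpha_j\le1-r_j/2$. Since $r_{k-1}\ge r_k$, for either parity of $k$ we obtain
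\[
\alpha_{k-1}e_{k-1}/e_k\le(1-r_k/4)\,d_{k-1}/d_k\le1-r_k/8 .
\]

(v) By \eqref{id2}, $\beta\nu_kV_k^-V_k^+=T_k$. Since $V_k^+\ge V_k^-\vee d_k$, the first two bounds follow. For the third, $1/b_k\le1/E_k\le2r_k/d_k$, and
\[
\frac{\alpha_{k-1}}{2a_k}\le\frac{a_k+N_{k-1}^-}{a_kE_{k-1}}=\frac1{E_{k-1}}+\frac{\tau a_{k-1}}{N_{k-1}^+E_{k-1}}\le\frac{2r_k}{d_k}+u_k .
\]
By (i), both $r_k/d_k$ and $u_k=r_k/K_k$ are at most $5r_kw_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tilt}]
Run \eqref{V} with $\omega=1$ and any values $0<Y_k\le1$. We have $R_0=E_0$. If $R_{k-1}\ge E_{k-1}$, then \eqref{id2} gives
\[
V_k\le g_k\le a_k+N_{k-1}^--ta_k\le V_k^-,
\]
and so $R_k\ge E_k$ by \eqref{id1}. By \eqref{foc}, this applies to $Y^*$. It also applies to $Y\equiv1$.

By \eqref{G}, $G_k^*\le1/E_k+\alpha_kG_{k+1}^*$. Lemma \ref{coef}(ii) and (iv) then give
\[
e_kG_k^*\le8r_{k+1}+(1-r_{k+1}/8)e_{k+1}G_{k+1}^*,\qquad e_\ell G_\ell^*\le2 .
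\]
So $e_kG_k^*\le64$, and $h_k=V_k^*G_k^*\le CV_k^-/d_k$. Lemma \ref{coef}(v) yields $\beta\nu_kh_k^2\le Cu_k$ and $h_k/a_k\le Cu_k\le C/K\le1/4$.

By Lemma \ref{det}(ii), $h_0$ is at most the value of $\varepsilon\partial_\varepsilon H$ at $\sigma_0$ and $W_k=a_k/b_k$. We compute this value. For these $W_k$, put $N_k=a_{k+1}U_k/(1-U_k)$, so that
\begin{equation}\label{mean}
b_kU_k=\varepsilon a_k+(1+\varepsilon)N_{k-1}.
\end{equation}
Let a dot denote $\varepsilon\partial_\varepsilon$. We claim that $\dot U_k/(1-U_k)=N_k-N_{k-1}$. This is clear for $k=1$. Assume it for $k-1$ and write $N=N_{k-1}$. Then $\dot N=(a_k+N)(N-N_{k-2})$. Using \eqref{mean} at $k$ and at $k-1$, together with $(a_k+N)U_{k-1}=N$, we get
\begin{align*}
b_k\dot U_k&=(a_k+N)\big[\varepsilon+(1+\varepsilon)(N-N_{k-2})\big]\\
&=(a_k+N)\big[\varepsilon a_{k+1}+(1+\varepsilon)N\big]-b_{k-1}N\\
&=(a_{k+1}+N)\big[\varepsilon a_k+(1+\varepsilon)N\big]-b_kN=b_k(1-U_k)(N_k-N).
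\end{align*}
This proves the claim. Summing over $k$ gives
\[
h_0\le N_\ell=\Theta_\ell/R_\ell-a_{\ell+1}\le N_\ell^- .
\]

Finally, $2h_0\le S-d\le b-d$, so $Q$ is well defined when $d>1$. The logarithmic derivative of the density of $\sigma$ is $\beta'(p_1+n-1+2h_0-py)$. For $y\ge t$ this is at most $-\beta'(S-1-2h_0)\le-\beta'(d-1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{forward}]
Let $q$ be the largest even integer not exceeding $c_1\beta\Lambda$. We choose the absolute constant $c_1$ small, and then $C_0$ large, so that in particular $q\ge4$.

\smallskip\noindent{\bf The noise.} We can write $Y_k=Y_k^*(\gamma/\E\gamma)(\E\gamma'/\gamma')$, where $\gamma$ and $\gamma'$ are independent gamma variables of shapes $\beta'\tilde a_k\ge\beta a_k/4$ and $\beta'\tilde b_k\ge\beta\Lambda/2\ge8q$. A gamma variable of shape $s$ has centred $L^j$ norm at most $C(\sqrt{js}+j)$ \cite[Chapter 2]{BLM}, and $\|\E\gamma'/\gamma'\|_{2q}\le2$. Hence, for $2\le j\le q$,
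\begin{equation}\label{noise}
\begin{gathered}
\|Y_k-Y_k^*\|_j\le C(\sqrt{j\nu_k}+j\nu_k),\qquad\E(Y_k-Y_k^*)^2\le C\nu_k,\\
0\le\E Y_k-Y_k^*\le\frac C{\beta b_k}\le C\Big(\nu_k\wedge\frac{r_k}{\beta\Lambda}\Big).
\end{gathered}
\end{equation}
Since $j\le\beta\Lambda$, Lemma \ref{coef}(v) gives
\begin{equation}\label{noise2}
\frac{V_k^-}{d_k}\|Y_k-\E Y_k\|_j\le C\sqrt{jr_k}\,m_k,\qquad\alpha_{k-1}\|Y_k-\E Y_k\|_j\le C\sqrt{\frac{jr_k}{\beta\Lambda}} .
\end{equation}

\smallskip\noindent{\bf One step.} From $K_k\ge\Lambda(d_k/d)^2$ we get
\begin{equation}\label{z}
1-\omega\le\tau z_0\le z_0T_k/d_k=z_0d_kr_k/K_k\le r_km_k .
\end{equation}
We have $|\hat R_k-R_k^*|\le|V_k-V_k^*|$ and $\Theta_k/(\hat R_kR_k^*)\le\alpha_k$. Also $\Theta_k/R_k^*\le\alpha_kE_k$ and $\tau E_{k-1}\le T_k$. Therefore
\begin{equation}\label{g}
|g_k-g_k^*|\le\alpha_{k-1}\big(e_{k-1}|X_{k-1}|+d_kr_km_k\big).
\end{equation}
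Condition on $Y_1,\dots,Y_{k-1}$ and write $X_k=x+\eta$, where
\[
e_kx=(g_k-g_k^*)\E Y_k+(\E Y_k-Y_k^*)g_k^*,\qquad e_k\eta=(Y_k-\E Y_k)g_k .
\]
Note that $\nu_kV_k^-/d_k\le r_km_k^2\le r_km_k$. By \eqref{noise}, \eqref{g} and Lemma \ref{coef}(iv),
\[
|x|\le(1-r_k/10)|X_{k-1}|+Cr_km_k,\qquad\text{so}\qquad x^2\le(1-r_k/10)X_{k-1}^2+Cr_km_k^2 .
\]
By \eqref{noise2} and \eqref{g}, $\|\eta\|_j\le s\sqrt j$ for $2\le j\le q$, with $s^2=Cr_k\big(m_k^2+X_{k-1}^2/(\beta\Lambda)\big)$. For $c_1$ small, Lemma \ref{step} and convexity give, for every even $j\le q$,
\begin{equation}\label{drift}
\begin{aligned}
\E[X_k^j\mid Y_1,\dots,Y_{k-1}]&\le\big((1-r_k/20)X_{k-1}^2+Cjr_km_k^2\big)^{j/2}\\
&\le(1-r_k/20)X_{k-1}^j+r_k(Cjm_k^2)^{j/2}.
\end{aligned}
\end{equation}

\smallskip\noindent{\bf Consequences.} Since $X_0=0$ and $m_k$ increases, \eqref{drift} with $j=4$ gives $\|X_k\|_4\le Cm_k$ by induction. Then \eqref{fine} follows from
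\[
V_k-V_k^*=Y_k(g_k-g_k^*)+(Y_k-Y_k^*)g_k^*,
\]
together with \eqref{noise} and \eqref{g}.

By \eqref{drift}, the process $X_k^q+\sum_{i>k}r_i(Cqm_i^2)^{q/2}$ is a nonnegative supermartingale. The maximal inequality gives
\[
Q\big(\max_k|X_k|>\tfrac14\big)\le\Big(\frac{Cq}{\beta\Lambda}\Big)^{q/2}\sum_kr_k\Big(\frac\Lambda{K_k}\Big)^2\le e^{-q}\Lambda^2\sum_ku_kw_k\le C\Lambda e^{-c\beta\Lambda}.
\]
By \eqref{hyp}, the last expression is at most $C/(\beta\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{backward}]
Define, with the second terms absent for $k=\ell$,
\[
\bar G_k=\frac2{E_k}+\alpha_kY_{k+1}\bar G_{k+1},\qquad G_k^\circ=\frac1{R_k^*}+\frac{\Theta_k}{(R_k^*)^2}Y_{k+1}G_{k+1}^\circ .
\]
Since $\Theta_k/\hat R_k^2\le\alpha_k$, both $G_k$ and $G_k^\circ$ lie in $[0,\bar G_k]$.

Put $\mathcal P_{k,j}=\prod_{i=k+1}^j\alpha_{i-1}Y_i$ and $\varrho_{k,j}=\prod_{i=k+1}^j(1-r_i/20)$. By \eqref{noise}, \eqref{noise2}, Lemma \ref{step} and Lemma \ref{coef}(iv),
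\[
\|\alpha_{i-1}Y_i\|_4\le(1-r_i/20)\,e_i/e_{i-1},\qquad\text{so}\qquad\|\mathcal P_{k,j}\|_4\le\varrho_{k,j}\,e_j/e_k .
\]
Lemma \ref{coef}(ii) gives $w_i\le(1+r_i/100)w_{i-1}$. Hence, by telescoping,
\begin{equation}\label{slow}
\sum_{j\ge k}r_j\varrho_{k,j}w_j^s\le Cw_k^s\qquad(0\le s\le1).
\end{equation}
As $\bar G_k=\sum_{j\ge k}2\mathcal P_{k,j}/E_j$, the case $s=0$ gives $\|\bar G_k\|_2\le C/d_k$.

We compare $G_k$ with $G_k^\circ$. By Lemma \ref{coef}(ii) and \eqref{z},
\[
\Big|\frac1{\hat R_k}-\frac1{R_k^*}\Big|\le\frac{Cr_k|X_k|}{E_k},\qquad\Big|\frac{\omega\Theta_k}{\hat R_k^2}-\frac{\Theta_k}{(R_k^*)^2}\Big|\le C\alpha_kr_k(|X_k|+m_k).
\]
Therefore
\[
|G_k-G_k^\circ|\le Cr_k(|X_k|+m_k)\bar G_k+\alpha_kY_{k+1}|G_{k+1}-G_{k+1}^\circ| .
\]
Iterating gives $|G_k-G_k^\circ|\le C\sum_{j\ge k}\mathcal P_{k,j}r_j(|X_j|+m_j)\bar G_j$. The variable $\bar G_j$ is independent of $(\mathcal P_{k,j},X_j)$. H\"older's inequality, Lemma \ref{forward} and \eqref{slow} yield
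\[
\|G_k-G_k^\circ\|_2\le\frac C{d_k}\sum_{j\ge k}r_j\varrho_{k,j}m_j\le\frac C{d_k}\sqrt{w_k/\beta} .
\]

It remains to compare $G_k^\circ$ with $G_k^*$. Put $\chi_k=e_k(G_k^\circ-G_k^*)$. Then $\chi_\ell=0$ and
\[
\chi_{k-1}=\frac{e_{k-1}\Theta_{k-1}}{e_k(R_{k-1}^*)^2}\big[Y_k\chi_k+(Y_k-Y_k^*)e_kG_k^*\big],
\]
where $Y_k$ is independent of $\chi_k$. Given $\chi_k$, by \eqref{noise} and Lemma \ref{coef}(iv) and (v), the mean of $\chi_{k-1}$ is at most $(1-r_k/10)|\chi_k|+Cr_kw_k/\beta$ in absolute value. Its variance is at most $Cr_kw_k(1+\chi_k^2)/\beta$. Since $w_k/\beta\le1/(\beta\Lambda)$ is small,
\[
\E\chi_{k-1}^2\le(1-r_k/20)\E\chi_k^2+Cr_kw_k/\beta .
\]
Now \eqref{slow} gives $\E\chi_k^2\le Cw_k/\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trace}]
Put $v_0=0$ and $v_k=W_k(1+v_{k-1})$. The Stieltjes continued fraction gives $((I-J)^{-1})_{11}=1/\varphi_\ell$, where $\varphi_0=1$ and $\varphi_k=1-\zeta_k/\varphi_{k-1}$. By induction, $\varphi_k=(1+\pi_{k+1}v_k)/(1+v_k)$. Hence
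\[
v_\ell=\sum_i\vartheta_if_i,
\]
where the $\vartheta_i$ are the Dirichlet spectral weights.

Since $b_k=a_{k-1}+b+1$, the beta--gamma algebra shows by induction that $v_k$ is distributed as a ratio of independent gamma variables of shapes $\beta'a_k$ and $\beta'(b+1)$. So $v_\ell/p$ is uniformly tight.

Given the $f_i$, the mean of $v_\ell$ is $\bar f=\sum_if_i/(n-1)$, and its second moment is at most $(1+1/\beta')\bar f^2$. The Paley--Zygmund inequality gives $\mathbb P_0(\bar f>2s)\le4(1+1/\beta')\,\mathbb P_0(v_\ell>s)$ for all $s>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Implied constants in this proof depend on $\beta$ and $M$. Suppose that $K\le M$ and $P_t\to0$ along a sequence. We may assume $t\ge t_+$, and we pass to subsequences freely.

\smallskip\noindent{\bf Step 1: a criterion.} Say that \eqref{U}, with $\sigma=\sigma_0$, \emph{explodes} if some $U_k\ge1$. This event is increasing in $W$. The ensemble $\mathcal J_n(p_1,p_2)$ has the same kind of tridiagonal model, with $\ell+2$ variables $\pi_k\sim{\rm Beta}(\beta'a_k,\beta'(b_k-2))$. These are stochastically larger than under $\mathbb P_0$. So Lemma \ref{det}(i) gives $P_t\ge\mathbb P_0(\text{explosion})$.

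Let $I=\{k_0,\dots,\ell\}$. Suppose that there are numbers $0\le\delta_k\lesssim1$ such that \eqref{U} explodes for $W_k=e^{\delta_k}(a_k/b_k)\mathbf 1_{\{k\in I\}}$, and
\begin{equation}\label{cost}
\sum_{k\in I}\big(\delta_k^2(a_k\wedge b_k)+1/a_k\big)\lesssim1 .
\end{equation}
We claim that then $P_t\gtrsim1$, which is a contradiction.

Set $W_k=0$ off $I$. For $k\in I$, translate the $\mathbb P_0$-law of $\xi_k$ by $\delta_k+1/(\beta'a_k)$. Since $\log s-1/s\le\psi(s)\le\log s$, the new mean is at least $\delta_k+\log(a_k/b_k)$. So the mean vector lies outside the open convex set where there is no explosion. A half-space containing the mean of a log-concave law has probability at least $1/e$ \cite{LV}. Hence explosion has probability at least $1/e$ under the translated law.

Let $e^{-\Psi}$ be the $\mathbb P_0$-density of $\xi_k$. Then $\Psi''=\beta'(a_k+b_k)\pi_k(1-\pi_k)$, so that
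\[
\E\Psi'=0,\qquad\E\Psi''\le\beta'(a_k\wedge b_k),\qquad\Psi''(\cdot+s)\le e^{|s|}\Psi'' .
\]
By Taylor's formula and \eqref{cost}, the translated law has bounded relative entropy with respect to $\mathbb P_0$. The entropy inequality $Q'(A)\log(1/\mathbb P_0(A))\le{\rm Ent}(Q'\,|\,\mathbb P_0)+\log2$ now proves the claim.

\smallskip\noindent{\bf Step 2: orders of magnitude.} If $S\ge4p_1$, then $d\asymp S$ and both $T$ and $\ell+S$ are at most $2S$, so $S\lesssim K$. Thus $S\lesssim p_1$ in all cases. Hence $pt\asymp p_1$ and $T\asymp\Pi/n$, and $K\le M$ becomes
\begin{equation}\label{dcube}
d^3\lesssim\Pi(1+S/n).
\end{equation}
If $\Pi\to0$, then $\tau p\to0$, so $S=b-\tau p\ge1$ and $d\sim S$. This contradicts \eqref{dcube}. Therefore $S\ge2\sqrt\Pi\gtrsim1$. Now \eqref{dcube} gives $d^3\lesssim\Pi S$, and $S^2=d^2+4\Pi$ yields
\[
\Pi\asymp S^2\gtrsim1 .
\]

\smallskip\noindent{\bf Step 3: $n$ bounded.} Take $I=\{\ell\}$ and
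\[
e^{\delta_\ell}=\frac{tb_\ell}{\tau a_\ell}=1+\frac{n-1+S}{\tau a_\ell},
\]
so that $U_\ell=1$. Since $\tau a_\ell\asymp S^2$, we have $\delta_\ell\lesssim1/S$ and $a_\ell\wedge b_\ell\le\tau a_\ell+tb_\ell\lesssim S^2$. So \eqref{cost} holds.

\smallskip\noindent{\bf Step 4: $n\to\infty$.} Take $k_0=\ell-2L+2$ with $L\le n/2$, so that $I$ contains $L$ odd indices. On $I$ we have $a_k\gtrsim n$, $\Pi_k\asymp\Pi$ and $a_k+b_k\asymp p$. Take $W_k=a_k/(b_k-\gamma)$ on $I$, with $\gamma>0$ chosen below. Until explosion, $N_k=a_{k+1}U_k/(1-U_k)$ satisfies $N_{k_0-1}=0$ and
\[
N_k-N_{k-1}=\frac{N_{k-1}^2-(S_k-t\gamma)N_{k-1}+\Pi_k}{a_{k+1}+S_k-t\gamma-N_{k-1}},
\]
with a positive denominator.

The numerator is at least $\Phi(N_{k-1})$, where $\Phi(N)=N^2-(S_{k_0}-t\gamma)N+\Pi_{k_0}$. Put $\bar E=n+S_{k_0}\asymp n+S$. Our choices will make $\Phi>0$ on $[0,\infty)$ and $|S_{k_0}-t\gamma|\le\bar E$. Then $N_k$ increases. For odd $k$ we have $N_{k-1}<\bar E$ and $N_k\ge N_{k-1}+\Phi(N_{k-1})/\bar E$. Moreover $\Phi(N+h)\le7\Phi(N)$ whenever $0\le N\le\bar E$ and $0\le h\le\Phi(N)/\bar E$. So each odd step contributes at least $1/(7\bar E)$ to $\int dN/\Phi$. Explosion is therefore forced if
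\begin{equation}\label{force}
7\bar E\int_0^\infty\frac{dN}{\Phi(N)}<L .
\end{equation}

Suppose first that $S$ is bounded. Then $\Pi_{k_0}\asymp1$, $\tau\lesssim1/(np_1)$ and $S_{k_0}\lesssim1$. Take $L=\lfloor n/2\rfloor$. A large constant $\gamma$ gives \eqref{force}. Also $\delta_k\lesssim1/b_k\lesssim1/n$, which gives \eqref{cost}.

Suppose finally that $S\to\infty$. Put
\[
\kappa=(1/n+1/S)^{1/3}\to0,\qquad L=\lceil n\kappa^2\rceil,\qquad t\gamma=M_1\kappa^2S .
\]
By \eqref{dcube} and \eqref{id3}, $d_{k_0}^2\le d^2+8LT\lesssim\kappa^2S^2$. For a large constant $M_1$ we then have, eventually,
\[
4\Pi_{k_0}-(S_{k_0}-t\gamma)^2\ge M_1\kappa^2S^2 .
\]
So the integral in \eqref{force} is at most $2\pi/(\sqrt{M_1}\kappa S)$. Since $\bar E/S\asymp n\kappa^3$, \eqref{force} holds for $M_1$ large.

To check \eqref{cost}, note that $tb_k\ge S$, so $\delta_k\lesssim\kappa^2S/(tb_k)\to0$. Also $a_k\wedge b_k\lesssim a_kb_k/p$, and $\Theta_k\ge a_{k+1}^2+\Pi_k\gtrsim(n+S)^2$. Therefore
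\[
\delta_k^2(a_k\wedge b_k)\lesssim\frac{\kappa^4S^2a_ka_{k+1}}{pt\,\Theta_k}\lesssim\frac{\kappa^4S^2n}{(n+S)^2}=\frac1{n\kappa^2}\asymp\frac1L .
\]
Thus \eqref{cost} holds in every case, and Step 1 gives the contradiction.
\end{proof}

\end{document}
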